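# Counting Stable Nash Equilibria in Opinion Dynamics with a Resource Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many outcomes are possible in the opinion dynamics of Wankhede, Mandal, Martínez and Tallapragada, where agents on a signed network ascend utilities that contain a resource penalty. Under their weak antagonism condition, the equilibrium is unique. For their quartic penalty, we show that a network in which $m$ agents have finite resources has at most $(3^m+1)/2$ exponentially stable equilibria. Strict Nash equilibria attain this bound in a network with one further agent whose resources are unlimited. If all $n$ agents have finite resources, the maximum is of order $3^n$. We then allow any twice continuously differentiable, strictly convex penalty with a minimum at zero and a superlinear derivative, scaled by each agent's resources. We prove that the maximum number of stable Nash equilibria and the maximum number of all nondegenerate equilibria have the same exponential growth rate $\kappa$. Every rate below $\kappa$ is reached under an arbitrarily small violation of weak antagonism, by networks that are undirected and friendly apart from a number of links that does not grow with $n$. Finally, we show that $\kappa\ge 3$ throughout this class, with equality if and only if the penalty is a polynomial of degree four.

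**Index Terms.** Opinion dynamics, signed networks, multistability, Nash equilibrium.

## I. Introduction

A group with fixed preferences and fixed relations may settle on different opinions depending on where it starts. The number of its stable equilibria measures how much its history can matter. Linear opinion models have at most one exponentially stable equilibrium, so any multiplicity comes from a nonlinearity. In the model of [1], the only nonlinearity is the penalty that agents pay for opinions that are large relative to their resources. We study how many stable outcomes this penalty can create, how much antagonism is needed to create them, and how the answer depends on the shape of the penalty.

### Literature Review

Reference [1] adds antagonistic relations and a quartic resource penalty to Taylor's model [2]. It proves that the game has a unique, globally attracting Nash equilibrium if every agent's stubbornness exceeds twice the total weight of its enemies. Outside this regime, it relates equilibria to Nash equilibria but does not count them. It also proposes general penalty functions as a subject for future work. The sequel [3] treats several topics under hard resource constraints.

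Multistability in related networks is often studied by continuation from the uncoupled case. The $2^n$ stable states of $n$ bistable units persist under weak coupling [4]. The work [5] follows these states as a random coupling is increased, and finds that their number falls. Multiple equilibria in a sigmoidal decision model are analyzed in [6]. Reference [7] shows, for another opinion model, that stronger coupling can create new stable states. To our knowledge, the order of the maximum number of stable equilibria has not been determined for the model of [1].

Our proofs use several existing ideas. Repeated composition of a folding map is a known way to produce exponentially many real roots [8] or linear regions of a neural network [9], [10]. We obtain stability through time-scale separation [11] and the diagonal scaling of Fisher and Fuller [12]. We fix the signs of interactions by adding a term that vanishes on a hyperplane, as in Smale's construction [13]. The characterization of the quartic penalty uses the classical converse of Abel's theorem, for which we follow the method of Wood [14].

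### Contributions

1. For the quartic penalty, we prove that a network with $m$ resource-limited agents has at most $(3^m+1)/2$ stable equilibria. The bound is exact when an agent with unlimited resources is allowed. When all $n$ agents are resource-limited, we determine the maximum within a factor of three. Its order is $3^n$, far above the $2^n$ suggested by weak coupling.

2. For every penalty that satisfies Assumption (SA2) below, we show that requiring equilibria to be stable and Nash does not lower the exponential growth rate of their maximum number.

3. We show that the weak antagonism condition of [1] is a sharp threshold. Up to it, there is at most one equilibrium. Arbitrarily close above it, the full growth rate is attained. Any smaller rate is reached with a bounded number of antagonistic or asymmetric links.

4. We prove that, within (SA2), polynomials of degree four are exactly the penalties with the smallest growth rate.

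These are worst-case results, and the networks we construct have widely separated parameters. Remark V.5 explains what survives with bounded parameters.

### Notation

The vector of ones is $\mathbf 1$ and the identity matrix is $I$. Scalar functions act on vectors entrywise, and matrix inequalities are entrywise. For a map $T$, we write $DT$ for its Jacobian and $T^j$ for its $j$-fold composition. A matrix is *Hurwitz* if all its eigenvalues have negative real parts.

### Organization of the paper

Section II collects the tools we need, and Section III sets up the model. Section IV counts stable equilibria for the quartic penalty. Section V treats general penalties near the weak antagonism threshold, and Section VI characterizes the quartic penalty. Section VII works out an example and Section VIII concludes. The longer proofs are in the appendix.

## II. Preliminaries

**Definition II.1** (*Nondegenerate and stable zeros*). A zero $z^*$ of a $C^1$ map $f:\mathbb R^n\to\mathbb R^n$ is *nondegenerate* if $Df(z^*)$ is invertible. It is *stable* if $Df(z^*)$ is Hurwitz, that is, if it is a locally exponentially stable equilibrium of $\dot z=f(z)$. •

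We use three standard facts.

- *Bézout's bound.* A system of $n$ polynomials of degree at most $D$ in $n$ variables has at most $D^n$ nondegenerate zeros.
- *Sard's theorem.* Almost every value of a $C^1$ map between open subsets of $\mathbb R^n$ is a regular value.
- *Brouwer degree.* Suppose $z^\top f(z)>0$ for all large $\|z\|$, and all zeros of $f$ are nondegenerate. Then the signs of $\det Df$ at these zeros sum to one.

The next lemma follows from the implicit function theorem and the continuity of eigenvalues.

**Lemma II.2** (*Persistence*). Suppose $f_\nu\to f$ in $C^1$ on compact sets, and fix finitely many nondegenerate zeros of $f$. For large $\nu$, the map $f_\nu$ has distinct nondegenerate zeros converging to them. Those that converge to stable zeros are stable. •

The following is a standard fact about singular perturbations [11]. We allow the blocks to vary, so a proof is included in the appendix.

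**Lemma II.3** (*Two time scales*). Suppose $A_{ij}(\varepsilon)\to A_{ij}$ as $\varepsilon\downarrow0$. Suppose that $A_{22}$ and the Schur complement $A_{11}-A_{12}A_{22}^{-1}A_{21}$ are Hurwitz. Then
$$J_\varepsilon=\begin{bmatrix}\varepsilon A_{11}(\varepsilon)&\varepsilon A_{12}(\varepsilon)\\ A_{21}(\varepsilon)&A_{22}(\varepsilon)\end{bmatrix}$$
is Hurwitz for all small $\varepsilon>0$. •

We also need one feedback matrix that stabilizes many systems at once. The proof is in the appendix.

**Lemma II.4** (*A common stabilizing matrix*). Let $J_1,\dots,J_N$ be invertible real $q\times q$ matrices. There is a real matrix $B$ such that $-BJ_\nu$ is Hurwitz for at least $2^{-q}N$ indices $\nu$. •

## III. Modeling and Problem Setup

### Utility Function and Opinion Dynamics

There are $n$ agents. Agent $i$ has an opinion $z_i\in\mathbb R$, a preference $p_i$, a stubbornness $w_i$ and resources $r_i$. It gives weight $a_{ik}$ to agent $k$. This link is *friendly* if $a_{ik}>0$ and *antagonistic* if $a_{ik}<0$. The utility of agent $i$ is
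$$U_i(z)=-\frac{w_i}{2}(z_i-p_i)^2-\sum_k\frac{a_{ik}}2(z_k-z_i)^2-r_i\,\Phi\!\left(\frac{z_i}{\sqrt{r_i}}\right).\tag{1}$$
The function $\Phi$ gives the shape of the penalty, and the resources set its scale. The model of [1] is the case $\Phi(s)=s^4/4$, for which the penalty is $z_i^4/(4r_i)$. We work under two standing assumptions.

**(SA1)** (*Parameters*). We have $w_i>0$, $r_i>0$, $p_i\in\mathbb R$, $a_{ik}\in\mathbb R$ and $a_{ii}=0$. •

**(SA2)** (*Penalty*). The function $\Phi$ is $C^2$ and strictly convex. Its derivative $\varphi:=\Phi'$ satisfies $\varphi(0)=0$ and $\varphi(s)/s\to+\infty$ as $|s|\to\infty$. •

A *network* is a choice of parameters as in (SA1), and $A=[a_{ik}]$ is its weight matrix. Each agent follows the gradient of its own utility, so that
$$\dot z_i=-d_iz_i+\sum_{k\ne i}a_{ik}z_k+\beta_i-\sqrt{r_i}\,\varphi\!\left(\frac{z_i}{\sqrt{r_i}}\right),\tag{2}$$
where $d_i=w_i+\sum_ka_{ik}$ and $\beta_i=w_ip_i$. Conversely, a system of the form (2) comes from a network whenever
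$$w_i=d_i-\sum_ka_{ik}>0\quad\text{for all }i.\tag{3}$$

As observed in [1], concavity identifies equilibria with Nash equilibria. A Nash equilibrium is *strict* if every unilateral deviation lowers the utility of the deviating agent.

**Lemma III.1** (*Equilibria and Nash equilibria*). If $d_i>0$ for all $i$, then every equilibrium of (2) is a strict Nash equilibrium.

*Proof:* The function $U_i$ is strictly concave in $z_i$, and its derivative in $z_i$ vanishes at an equilibrium. ■

### Antagonism Level

Define the *antagonism level* of a network as
$$\gamma:=\max_i\ \frac{2}{w_i}\sum_{k:\,a_{ik}<0}|a_{ik}|.$$
The weak antagonism condition of [1] is $\gamma<1$. Uniqueness extends to our penalties and to the boundary case.

**Lemma III.2** (*Uniqueness up to the threshold*). If $\gamma\le1$, then (2) has at most one equilibrium.

*Proof:* Let $z\ne z'$ be equilibria and put $e=z-z'$. After exchanging them if necessary, there is an $i$ with $e_i=\|e\|_\infty>0$. Subtract the two equations for agent $i$. Since $\varphi$ is strictly increasing,
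$$0<-w_ie_i+\sum_ka_{ik}(e_k-e_i)\le\Big(-w_i+2\sum_{k:\,a_{ik}<0}|a_{ik}|\Big)e_i\le0,$$
which is a contradiction. ■

### Objectives

Fix $\Phi$. We study two quantities.

- $E(n)$ is the supremum of the number of nondegenerate equilibria over all $n$-agent networks.
- $S(n,\bar\gamma)$ is the supremum of the number of stable strict Nash equilibria over all $n$-agent networks with $\gamma\le\bar\gamma$.

We compare them with a count that involves no dynamics and no sign restrictions.

**Definition III.3** (*Blocks and growth rate*). A *block* of size $q$ is a map
$$G(\xi)=\varphi(\xi)-M\xi-b,\qquad \xi\in\mathbb R^q,$$
with arbitrary $M\in\mathbb R^{q\times q}$ and $b\in\mathbb R^q$. Let $Z(q)$ be the supremum of the number of nondegenerate zeros over these blocks. The *growth rate* of $\Phi$ is $\kappa:=\sup_q Z(q)^{1/q}$, which may be infinite. •

The substitution $z_i=\sqrt{r_i}\,\xi_i$ turns the equilibrium equations of (2) into the equations $G(\xi)=0$ for a block of size $n$. Hence
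$$S(n,\bar\gamma)\le E(n)\le Z(n)\le\kappa^n.\tag{4}$$

## IV. Stable Equilibria under the Quartic Penalty

Here we take $\Phi(s)=s^4/4$. In this section and in Section VII only, we also allow $r_i=\infty$, which means that agent $i$ pays no penalty. Lemma III.1 remains valid for such agents.

The extremal network has agents $0,1,\dots,m$ and zero preferences. Its resources are $r_0=\infty$ and $r_1=\dots=r_m=1$, and its dynamics is
$$
\begin{aligned}
\dot z_0&=-\varepsilon\Big(8^mz_0+2\sum_{l=1}^m8^{m+1-l}z_l\Big),\\
\dot z_j&=-z_j-8^{j-1}z_0-2\sum_{l=1}^{j-1}8^{j-l}z_l-z_j^3,\qquad 1\le j\le m.
\end{aligned}\tag{5}
$$
For $\varepsilon>0$, all $d_i$ are positive and all weights are nonpositive, so (3) holds. The proof of the next theorem is in the appendix.

**Theorem IV.1** (*Maximum number of stable equilibria*). Let $\Phi(s)=s^4/4$ and $m\ge1$.

(i) A network in which exactly $m$ agents have finite resources has at most $(3^m+1)/2$ stable equilibria.

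(ii) For all small $\varepsilon>0$, the network (5) has exactly $3^m$ equilibria. All are strict Nash equilibria, and exactly $(3^m+1)/2$ are stable. Every solution converges to an equilibrium.

(iii) Among networks of $n\ge2$ agents who all have finite resources, the maximum number of stable strict Nash equilibria lies between $(3^{n-1}+1)/2$ and $(3^n+1)/2$. •

**Remark IV.2** (*Comparison with bistable units*). If all other opinions are frozen, an agent with a quartic penalty has at most two stable opinions. Theorem IV.1 shows that $2^n$ is nevertheless not an upper bound. Five agents can already have $41$ stable Nash equilibria. In (5), each agent has only one stable response to the others, so the multiplicity is entirely collective. •

## V. Growth Rate near the Weak Antagonism Threshold

All links in (5) are antagonistic. We now show that very little antagonism is needed, and that this is so for every penalty in our class. From here on, all resources are finite.

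**Theorem V.1** (*Stable Nash equilibria attain the full growth rate*). Suppose (SA1) and (SA2) hold.

(i) For every $\bar\gamma>1$,
$$\lim_{n\to\infty}S(n,\bar\gamma)^{1/n}=\lim_{n\to\infty}E(n)^{1/n}=\kappa.$$

(ii) Let $1\le\lambda<\kappa$. There is an integer $q$, depending only on $\Phi$ and $\lambda$, with the following property. For every $\bar\gamma>1$ and all large $n$, some $n$-agent network with $\gamma\le\bar\gamma$ has at least $\lambda^n$ stable strict Nash equilibria, and its weight matrix is $A=A_s+A_o$, where

- $A_s$ is symmetric, and its negative entries join $q$ disjoint pairs of agents;
- $A_o$ is nonnegative and has at most $q^2$ nonzero entries. •

The main step converts the zeros of an arbitrary block, whatever their stability, into stable equilibria of a larger network. Its proof is in the appendix.

**Proposition V.2** (*From a block to a network*). Suppose a block of size $q$ has $N$ nondegenerate zeros. For every integer $L\ge1$ and every $\bar\gamma>1$, there is a network with $q(L+2)$ agents and $\gamma\le\bar\gamma$ that has at least $2^{-q}N^{L-1}$ stable strict Nash equilibria. Its weight matrix is $A_s+A_o$, with $A_s$ symmetric and $A_o$ as in Theorem V.1. If $I+M\le0$, then the negative entries of $A_s$ join $q$ disjoint pairs. •

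The sign condition $I+M\le0$ can be imposed without changing the growth rate.

**Lemma V.3** (*Blocks with a fixed sign pattern*). If $1\le\lambda<\kappa$, there is a block of some size $q$ with $I+M\le0$ and more than $\lambda^q$ nondegenerate zeros.

*Proof:* Choose a block of size $q_0$ and a finite set of $N_0>\lambda^{q_0}$ of its nondegenerate zeros. Let $G_0$ be the direct sum of $R$ copies of this block. It has size $q=q_0R$, and the chosen zeros give $N_0^R$ nondegenerate zeros of $G_0$.

At such a zero, $\mathbf 1^\top\xi$ depends only on how often each chosen zero is used. It therefore takes at most $(R+1)^{N_0}$ values. Some value $s$ is shared by at least $N_0^R/(R+1)^{N_0}$ zeros, and this number exceeds $\lambda^q$ for large $R$.

For every $\tau$, these points are zeros of the block
$$G_\tau(\xi)=G_0(\xi)+\tau\,\mathbf 1(\mathbf 1^\top\xi-s).$$
At each of them, $\det DG_\tau$ is a polynomial in $\tau$ that is nonzero at $\tau=0$. Hence they are all nondegenerate for large $\tau$. The matrix of $G_\tau$ is that of $G_0$ minus $\tau\mathbf 1\mathbf 1^\top$, so it satisfies the sign condition for large $\tau$. ■

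*Proof of Theorem V.1:* Take the block of Lemma V.3, with $N>\lambda^q$ nondegenerate zeros. Apply Proposition V.2 with $L=\lfloor n/q\rfloor-2$. Add isolated agents to bring the total to $n$. Each of them has exactly one equilibrium, which is stable. The resulting network has at least $2^{-q}N^{n/q-4}$ stable strict Nash equilibria, and this exceeds $\lambda^n$ for large $n$. This proves (ii).

Theorem VI.1 below shows, independently, that $\kappa\ge3$. Letting $\lambda\uparrow\kappa$ and using (4) now gives (i). ■

**Corollary V.4** (*The threshold for the quartic penalty*). Let $\Phi(s)=s^4/4$ and $n\ge3$. If $\bar\gamma\le1$, then $S(n,\bar\gamma)\le1$. If $\bar\gamma>1$, then
$$\tfrac12\,3^{n-3}\le S(n,\bar\gamma)\le\tfrac12(3^n+1).$$

*Proof:* The upper bounds are Lemma III.2 and Theorem IV.1(i). For the lower bound, apply Proposition V.2 to $G(\xi)=\xi^3-\xi$ with $L=n-2$. ■

**Remark V.5** (*On the exceptional links and the parameters*). Deleting the links within the $q$ antagonistic pairs of Theorem V.1(ii) gives $\gamma=0$, and leaves at most one equilibrium. Thus a bounded number of relations separates one outcome from $\lambda^n$ outcomes.

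The parameters of these networks are not bounded uniformly in $n$. To obtain bounded parameters, fix one network of size $n_0$ with more than $\lambda^{n_0}$ stable strict Nash equilibria and take disjoint copies of it. This gives $\lambda^n$ such equilibria for large $n$, with bounded degrees and a uniform stability margin. The number of exceptional links is then proportional to $n$. •

## VI. A Characterization of the Quartic Penalty

Reference [1] notes that any sufficiently steep penalty keeps opinions bounded. The number of outcomes, in contrast, singles out the quartic.

**Theorem VI.1** (*Quartic penalties minimize the growth rate*). Under (SA2), we have $\kappa\ge3$. Moreover, $\kappa=3$ if and only if $\Phi$ is a polynomial of degree four. •

We say that the line $y=ts+h$ *crosses* the graph of $\varphi$ at $s$ if $\varphi(s)=ts+h$ and $\varphi'(s)\ne t$.

**Lemma VI.2** (*Lines with three crossings*). For every $s_2\in\mathbb R$, some line crosses the graph of $\varphi$ at points $s_1<s_2<s_3$.

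*Proof:* The function $g(s)=(\varphi(s)-\varphi(s_2))/(s-s_2)$ is $C^1$ for $s\ne s_2$. It tends to $\varphi'(s_2)$ as $s\to s_2$, and to $+\infty$ as $|s|\to\infty$. Choose a regular value $t>\varphi'(s_2)$ of $g$. It is attained on each side of $s_2$. At such a point, $\varphi'(s)-t=(s-s_2)g'(s)\ne0$. So the line of slope $t$ through $(s_2,\varphi(s_2))$ has the required crossings. ■

Fix such a line, with slope $t_0$ and intercept $h_0$. By the implicit function theorem, the three crossings continue to $C^1$ functions $\zeta_1,\zeta_2,\zeta_3$ of $(t,h)$ on an open rectangle $\mathcal T\times\mathcal H$ around $(t_0,h_0)$. They have disjoint ranges and satisfy
$$\varphi(\zeta_j)=t\zeta_j+h,\qquad \partial_h\zeta_j=\frac1{\varphi'(\zeta_j)-t},\qquad\partial_t\zeta_j=\zeta_j\,\partial_h\zeta_j.\tag{6}$$
If $\varphi$ is a cubic polynomial, then $\zeta_1+\zeta_2+\zeta_3$ is constant. The next lemma shows that any curvature in this sum raises the growth rate.

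**Lemma VI.3** (*Gain from a non-affine sum*). If $h\mapsto\sum_j\zeta_j(t,h)$ is not affine on $\mathcal H$ for some $t\in\mathcal T$, then $\kappa>3$.

*Proof:* Fix this $t$, drop it from the notation, and put $\mu(h)=\frac13\sum_j\zeta_j(h)$. Choose $\alpha\ne0$ strictly between two values of $\mu'$. Then $\mu(h)-\alpha h$ is not monotone, so it takes every value in some interval at least twice. Let $\beta$ be a regular value in that interval. By persistence of simple roots, the equation
$$\sum_j\nu_j\zeta_j(h)=\alpha h+\beta\tag{7}$$
has two simple roots for every probability vector $\nu$ in a neighborhood $\mathcal W$ of $(\frac13,\frac13,\frac13)$.

Consider the block of size $q$ given by
$$G_i(\xi)=\varphi(\xi_i)-t\xi_i-\frac1\alpha\Big(\frac1q\mathbf 1^\top\xi-\beta\Big).$$
Let $\omega\in\{1,2,3\}^q$ have letter frequencies $\nu\in\mathcal W$, and let $h$ be a simple root of (7). Then $\xi_i=\zeta_{\omega_i}(h)$ defines a zero of $G$. This zero determines $h$ and then $\omega$, so different pairs $(\omega,h)$ give different zeros.

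By (6), the Jacobian there is $\Delta-(\alpha q)^{-1}\mathbf 1\mathbf 1^\top$, where $\Delta=\operatorname{diag}(1/\zeta_{\omega_i}'(h))$. Its determinant is
$$\det\Delta\cdot\Big(1-\frac1\alpha\sum_j\nu_j\zeta_j'(h)\Big),$$
which is nonzero because $h$ is a simple root. By the weak law of large numbers, more than half of the $3^q$ words have frequencies in $\mathcal W$ when $q$ is large. Each gives two nondegenerate zeros, so $Z(q)>3^q$. ■

The remaining case is handled by the converse of Abel's theorem. We include the short argument, following [14], to show that $C^1$ regularity of $\varphi$ is enough.

**Lemma VI.4** (*An affine sum forces a cubic curve*). Suppose $\sum_j\zeta_j(t,h)$ is affine in $h$ for every $t\in\mathcal T$. Then $\varphi$ is real analytic near $s_1,s_2,s_3$. Near these points, its graph lies in the zero set of a polynomial of total degree three.

*Proof:* Put $\pi_l=\sum_j\zeta_j^l$. By (6),
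$$\partial_h\pi_{l+1}=\frac{l+1}{l}\,\partial_t\pi_l,\qquad l\ge1.$$
Suppose $\pi_l(t,\cdot)$ is a polynomial of degree at most $l$ for every $t$. Then so is $\partial_t\pi_l(t,\cdot)$, as a pointwise limit of such polynomials. Hence $\pi_{l+1}(t,\cdot)$ is a polynomial of degree at most $l+1$. The hypothesis starts this induction at $l=1$.

By Newton's identities, the $l$-th elementary symmetric function of the $\zeta_j(t_0,h)$ is a polynomial in $h$ of degree at most $l$. Therefore
$$Q(s,h):=\prod_{j=1}^3\big(s-\zeta_j(t_0,h)\big)$$
is a polynomial of total degree three. Each $\zeta_j(t_0,\cdot)$ is a simple root of $Q(\cdot,h)$, and so is analytic. Its derivative is nonzero, and its local inverse is $s\mapsto\varphi(s)-t_0s$. Thus $\varphi$ is analytic near $s_j$, and $Q(s,\varphi(s)-t_0s)=0$ there. ■

*Proof of Theorem VI.1:* Lemma VI.2 gives $Z(1)\ge3$, so $\kappa\ge3$. If $\Phi$ has degree four, Bézout's bound gives $Z(q)\le3^q$, so $\kappa=3$.

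Conversely, suppose $\kappa=3$. By Lemma VI.3, the hypothesis of Lemma VI.4 holds for every line given by Lemma VI.2. Hence $\varphi$ is analytic on all of $\mathbb R$. By the identity theorem, the polynomial relation in Lemma VI.4 holds for all $s$. With $y=\varphi(s)$, write it as
$$c_3y^3+(c_2s+c_1)y^2+f_2(s)\,y+f_3(s)=0,\tag{8}$$
where $\deg f_l\le l$ and not all coefficients vanish.

Let $|s|\to\infty$, so that $s/y\to0$. Dividing (8) by $y^3$ gives $c_3=0$. Dividing by $sy^2$ then gives $c_2=0$. Let $c_0$ be the coefficient of $s^2$ in $f_2$. Dividing by $s^2y$ shows that $c_1y/s^2\to-c_0$ at both ends of the real line. Since $y$ has opposite signs at the two ends, $c_0=0$. So $\deg f_2\le1$.

Dividing by $y^2$ now shows that $f_3(s)/y^2\to-c_1$ at both ends. If $c_1\ne0$, then $f_3$ has degree three, because $s^2/y^2\to0$. But then $f_3$ has opposite signs at the two ends, which is impossible. Hence $c_1=0$.

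We are left with $f_2(s)y=-f_3(s)$, where $f_2$ is nonzero and has degree at most one. A root of $f_2$ is also a root of $f_3$, so $\varphi$ is a polynomial of degree at most three. By (SA2), its degree is exactly three. ■

**Remark VI.5** (*Other polynomial penalties*). Let $\Phi(s)=s^6/6$. An agent facing frozen neighbors has at most three equilibria, just as with the quartic penalty. Yet Theorem VI.1 and Bézout's bound give $3<\kappa\le5$. By Theorem V.1, this penalty permits exponentially more stable Nash equilibria than any quartic network of the same size has nondegenerate equilibria.

Every odd integer $D\ge3$ occurs as a growth rate. Take $\varphi$ to be a monic odd polynomial of degree $D$ with $D$ simple real roots, plus a large positive multiple of $s$. Then $Z(1)\ge D$ and $Z(q)\le D^q$. •

## VII. An Example

For $m=2$, the network (5) is
$$
\begin{aligned}
\dot z_0&=-\varepsilon(64z_0+128z_1+16z_2),\\
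\dot z_1&=-z_1-z_0-z_1^3,\\
\dot z_2&=-z_2-8z_0-16z_1-z_2^3.
\end{aligned}
$$
Its equilibria are given by $z_2\in\{0,\pm1\}$, $z_1^3-z_1=z_2/4$ and $z_0=-z_1-z_1^3$. By the proof of Theorem IV.1, an equilibrium is stable for small $\varepsilon$ exactly when $(3z_1^2-1)(3z_2^2-1)>0$.

| $(z_0,z_1,z_2)$, to three decimals | Stable for small $\varepsilon$ |
|---|---|
| $(0,\,0,\,0)$ | yes |
| $\pm(-2.464,\ 1.107,\ 1)$ | yes |
| $\pm(1.425,\ -0.838,\ 1)$ | yes |
| $\pm(-2,\ 1,\ 0)$ | no |
| $\pm(0.289,\ -0.270,\ 1)$ | no |

At the origin, both $z_1$ and $z_2$ are middle roots of their cubic equations, which would be unstable for uncoupled bistable units. Here the characteristic polynomial is $s(s+1)^2+64\varepsilon(s-1)^2$. It is Hurwitz for $0<64\varepsilon<\sqrt2-1$. For general $m$, the stable equilibria are those that use an even number of middle roots.

## VIII. Conclusions

We showed that the opinion dynamics of [1] can have of the order of $3^n$ stable Nash equilibria, and no more. This order is reached as soon as the weak antagonism condition is relaxed by any fixed factor. For all penalties satisfying (SA2), stable Nash equilibria attain the same exponential growth rate as all nondegenerate equilibria. That rate equals its minimum value, three, only for polynomials of degree four.

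We have not closed the factor of three in Theorem IV.1(iii). Our construction uses a bounded number of asymmetric links, so it does not determine the growth rate for fully undirected networks. We also do not know the value of $\kappa$ for the penalty $s^6/6$.

## Appendix

### A. Proof of Lemma II.3

Let the diagonal blocks have sizes $n_1$ and $n_2$. As $\varepsilon\downarrow0$, exactly $n_2$ eigenvalues of $J_\varepsilon$ converge to those of $A_{22}$, and the other $n_1$ converge to zero. For $\mu$ in a compact set and small $\varepsilon$, with the blocks evaluated at $\varepsilon$,
$$\det(\varepsilon\mu I-J_\varepsilon)=\varepsilon^{n_1}\det(\varepsilon\mu I-A_{22})\,\det\!\big(\mu I-A_{11}-A_{12}(\varepsilon\mu I-A_{22})^{-1}A_{21}\big).$$
The last factor converges locally uniformly to the characteristic polynomial of the Schur complement. By Rouché's theorem, it has $n_1$ zeros with negative real parts for small $\varepsilon$. These account for the remaining eigenvalues. ■

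### B. Proof of Lemma II.4

Each leading principal minor of $CJ_\nu$ is a polynomial in the entries of $C$, and it equals one at $C=J_\nu^{-1}$. So we can choose $C$ to make all these minors nonzero for all $\nu$. At least $2^{-q}N$ indices share the same sequence of $q$ signs. After changing the signs of some rows of $C$, all leading principal minors of $H=CJ_\nu$ are positive for these indices.

We now scale the rows as in [12]. Let $H_l$ be the leading $l\times l$ block of $H$. Suppose that a positive diagonal matrix $\Lambda_l$ makes $-\Lambda_lH_l$ Hurwitz for all the chosen indices. This holds for $l=1$ with $\Lambda_1=1$. The Schur complement of $-\Lambda_lH_l$ in $-\operatorname{diag}(\Lambda_l,1)H_{l+1}$ is $-\det H_{l+1}/\det H_l<0$. By Lemma II.3, $\Lambda_{l+1}=\operatorname{diag}(\Lambda_l,\delta)$ works for small $\delta>0$. There are finitely many indices, so one $\delta$ serves all of them. Take $B=\Lambda_qC$. ■

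### C. Proof of Theorem IV.1

*Part (i).* Fix a finite set of $N$ stable equilibria. By Lemma II.2, they survive small changes in the coefficients of (2). Let $M_\infty$ be the principal submatrix of the linear part of (2) that corresponds to the agents with unlimited resources. After a small change, it is invertible. If there are no such agents, we interpret its determinant as one.

Eliminating these agents from the equilibrium equations leaves $R(z)=0$ on $\mathbb R^m$, where $R_i(z)$ equals $z_i^3/r_i$ plus an affine function. By Sard's theorem, a small change in the constant terms makes all zeros of $R$ nondegenerate.

Let $N_+$ and $N_-$ count the zeros with $\det DR>0$ and $\det DR<0$. Bézout's bound gives $N_++N_-\le3^m$. Since $z^\top R(z)>0$ for large $\|z\|$, we also have $N_+-N_-=1$. So both numbers are at most $(3^m+1)/2$.

At a stable equilibrium with Jacobian $J$, the Schur formula gives
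$$0<\det(-J)=\det(-M_\infty)\det DR.$$
Thus $\det DR$ has the same sign at all stable equilibria, and $N\le(3^m+1)/2$.

*Part (ii).* Put $x=-z_0$, $u_1=x$ and $u_{j+1}=8(u_j-2z_j)$. Then (5) reads
$$\dot x=-\varepsilon u_{m+1},\qquad\dot z_j=u_j-z_j-z_j^3.$$
Let $\psi$ be the inverse of $s\mapsto s+s^3$, and define
$$T(u)=8\big(u-2\psi(u)\big)=8\big(\psi(u)^3-\psi(u)\big),\qquad F=T^m.$$
For fixed $x$, the equations $\dot z_j=0$ have the unique solution $z_j=\eta_j(x):=\psi(T^{j-1}(x))$, and there $u_{m+1}=F(x)$. So equilibria correspond to zeros of $F$.

Let $\Omega=\{u:|u|\le14/(3\sqrt3)\}$, so that $\psi(\Omega)=[-2/\sqrt3,2/\sqrt3]$. If $|u|<16/(3\sqrt3)$, the equation $8(s^3-s)=u$ has three simple real roots, all in $\psi(\Omega)$. Hence every point of $\Omega$ has exactly three preimages under $T$. They lie in $\Omega$, and $T'\ne0$ at each of them. By induction, $F$ has exactly $3^m$ zeros, all simple. Their slopes alternate in sign, and $F(x)\to\pm\infty$ as $x\to\pm\infty$. So $(3^m+1)/2$ of them have $F'>0$.

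The Jacobian of the $z_j$ equations with respect to $z_1,\dots,z_m$ is triangular with negative diagonal. The Schur complement in Lemma II.3 is
$$-F'(x)=-8^m\prod_{j=1}^m\frac{3z_j^2-1}{3z_j^2+1}.$$
Thus the zeros with $F'>0$ give stable equilibria for small $\varepsilon$. By (i), there are no other stable equilibria. Lemma III.1 gives the Nash property.

It remains to prove convergence. Put $e_j=z_j-\eta_j(x)$. Since $|\psi'|\le1$ and $|T'|\le8$, each $\eta_j'$ is bounded on $\mathbb R$. Also, $u_j-T^{j-1}(x)$ is a linear function of $e_1,\dots,e_{j-1}$. Monotonicity of the cube therefore gives
$$e_j\dot e_j\le-e_j^2+C|e_j|\sum_{l<j}|e_l|+C|e_j||\dot x|,\qquad|\dot x+\varepsilon F(x)|\le C\varepsilon\|e\|,$$
with $C$ independent of $\varepsilon$. Fix a small $\delta>0$, also independent of $\varepsilon$, and let
$$V=\int_0^xF(s)\,ds+\frac12\sum_j\delta^{2j}e_j^2.$$
The weights $\delta^{2j}$ absorb the triangular cross terms. So there are constants $C_1,C_2>0$ with
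$$\dot V\le-\varepsilon F^2-C_1\|e\|^2+C_2\varepsilon\|e\|\big(|F|+\|e\|\big).$$
For small $\varepsilon$, this is at most $-\frac\varepsilon2F^2-\frac{C_1}2\|e\|^2$. The function $V$ is radially unbounded. By LaSalle's principle, every solution approaches the finite set of equilibria, and hence converges to one of them.

*Part (iii).* The upper bound is (i) with $m=n$. For the lower bound, take (5) with $m=n-1$ and give agent $0$ large finite resources. Lemmas II.2 and III.1 apply. ■

### D. Proof of Proposition V.2

We choose constants $K,B,\varepsilon,\theta,c,r$, in this order.

*Step 1: a folding map.* Let $G(\xi)=\varphi(\xi)-M\xi-b$ be the given block, and put $P=-(I+M)$. By (SA2), the map $s\mapsto s+\varphi(s)$ is a $C^1$ diffeomorphism of $\mathbb R$. Let $\psi$ be its inverse. Then $\psi(0)=0$ and $\psi'>0$. Define $T:\mathbb R^q\to\mathbb R^q$ by
$$T(u)=K\,G(\psi(u))=K\big(u+P\psi(u)-b\big).$$

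The map $G\circ\psi$ has $N$ nondegenerate zeros. They have disjoint bounded neighborhoods, each mapped diffeomorphically onto the same small ball around the origin. Let $\Omega$ be a ball around the origin that contains these neighborhoods. For large $K>0$, the image of each neighborhood under $T$ contains $\Omega$. Hence every point of $\Omega$ has at least $N$ preimages in $\Omega$ at which $DT$ is invertible. By induction, $T^{L-1}$ has at least $N^{L-1}$ nondegenerate zeros.

By Lemma II.4, there is a matrix $B$ such that $-B\,DT^{L-1}(x)$ is Hurwitz at no fewer than $2^{-q}N^{L-1}$ of these zeros. We follow this finite set through the remaining steps.

*Step 2: a stable cascade.* For $\xi^0,\dots,\xi^L\in\mathbb R^q$, define affine functions
$$u^1=\xi^0,\qquad u^{j+1}=K(u^j+P\xi^j-b).$$
Explicitly, $u^j=\sum_{l=0}^{j-1}C_{jl}\xi^l+e^j$, where $e^j$ is a constant vector and
$$C_{j0}=K^{j-1}I,\qquad C_{jl}=K^{j-l}P\quad(1\le l<j).$$
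With $\xi^0=x$, consider the system
$$\dot x=-\varepsilon B\xi^L,\qquad\dot\xi^j=u^j-\xi^j-\varphi(\xi^j),\quad1\le j\le L.\tag{9}$$

For fixed $x$, the equations $\dot\xi^j=0$ have the unique solution $\xi^j=\psi(T^{j-1}(x))$. So every zero of $T^{L-1}$ gives an equilibrium. The Jacobian of these equations with respect to $\xi^1,\dots,\xi^L$ is triangular with negative diagonal. The Schur complement in Lemma II.3 is the derivative of $x\mapsto-B\psi(T^{L-1}(x))$. At a zero of $T^{L-1}$, it equals $-\psi'(0)B\,DT^{L-1}(x)$. Hence all the selected equilibria are stable for small $\varepsilon$. Fix such an $\varepsilon$.

*Step 3: reverse links.* For $\theta>0$ and $0\le l\le L$, put
$$\rho^l=\sum_{j=l+1}^L\theta^{2(j-l)}C_{jl}^\top\xi^j.$$
Replace (9) by
$$\dot x=-\varepsilon B\xi^L+\tfrac12\rho^0,\qquad\dot\xi^j=u^j+\rho^j-\xi^j-\varphi(\xi^j).\tag{10}$$
The added terms tend to zero in $C^1$ on compact sets as $\theta\to0$. By Lemma II.2, the selected stable equilibria persist for small $\theta$.

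*Step 4: antagonistic pairs.* Write $B=B^+-B^-$, where $B^+$ and $B^-$ are nonnegative and have disjoint supports. Replace $x$ by two vectors $v,\tilde v\in\mathbb R^q$ that obey
$$
\begin{aligned}
\dot v&=-c(v+\tilde v)+\rho^0+2\varepsilon B^-\xi^L,\\
\dot{\tilde v}&=-c(v+\tilde v)+2\varepsilon B^+\xi^L.
\end{aligned}\tag{11}
$$
Keep the $\xi^j$ equations of (10), now with $\xi^0=v$.

Set $x=(v-\tilde v)/2$ and $y=(v+\tilde v)/2$, so that $v=x+y$. With $X=(x,\xi^1,\dots,\xi^L)$, the system has the form
$$\dot X=F(X,y),\qquad\dot y=-2cy+HX.$$
Here $F$ and the matrix $H$ do not depend on $c$, and $F(\cdot,0)$ is the vector field of (10).

The equilibrium equations are $F(X,y)=0$ and $-2y+c^{-1}HX=0$. By Lemma II.2, for large $c$ they have solutions converging to $(X^*,0)$, for each selected equilibrium $X^*$ of (10). The Jacobian at such a solution, divided by $c$, has the form in Lemma II.3 with small parameter $1/c$. In that form,
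$$A_{22}=-2I,\qquad A_{21}=c^{-1}H\to0,\qquad A_{11}\to D_XF(X^*,0).$$
The last matrix is Hurwitz, so these equilibria are stable for large $c$.

*Step 5: finite resources for the pairs.* Add $\varphi'(0)v-\sqrt r\,\varphi(v/\sqrt r)$ to the first equation of (11), and the same function of $\tilde v$ to the second. Since $\varphi(0)=0$, these terms tend to zero in $C^1$ on compact sets as $r\to\infty$. By Lemma II.2, the stable equilibria persist for large $r$.

*Step 6: identifying the network.* Take as opinions the entries of $\tilde v$, of $z^0:=v$, and of $z^j:=\theta^j\xi^j$ for $1\le j\le L$. There are $q(L+2)$ of them. For $j\ge1$,
$$\dot z^j=-z^j+\sum_{l<j}\theta^{j-l}C_{jl}z^l+\sum_{l>j}\theta^{l-j}C_{lj}^\top z^l+\theta^je^j-\theta^j\varphi(\theta^{-j}z^j).\tag{12}$$
This has the form (2), with $d_i=1$ and resources $\theta^{2j}$. The equations for $v$ and $\tilde v$ have the form (2), with $d_i=c-\varphi'(0)$ and resources $r$. In the equation for $v$, we have $\rho^0=\sum_{l>0}\theta^lC_{l0}^\top z^l$.

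The weights in (12) and in $\rho^0$, together with the weights $-c$ between $v_i$ and $\tilde v_i$, form a symmetric matrix $A_s$. The remaining weights are the entries of $2\varepsilon\theta^{-L}B^\pm$. They are nonnegative, and at most $q^2$ of them are nonzero. They form $A_o$. If $I+M\le0$, then every $C_{jl}$ is nonnegative, and the only negative weights are those within the $q$ pairs.

Finally, we check (3) and the antagonism level. For an agent in (12), we have $\sum_k|a_{ik}|=O(\theta)$, independently of $c$ and $r$. We choose $\theta$ in Step 3 so that this sum is below one. Then
$$w_i-2\sum_{k:\,a_{ik}<0}|a_{ik}|=1-\sum_k|a_{ik}|>0.$$
For an agent in a pair, one weight equals $-c$, and the others do not depend on $c$ or $r$. Hence, as $c\to\infty$,
$$w_i=2c+O(1),\qquad2\sum_{k:\,a_{ik}<0}|a_{ik}|=2c+O(1).$$
We choose $c$ in Step 4 so large that $d_i>0$, $w_i>0$, and the ratio of the second quantity to the first is at most $\bar\gamma$.

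The system is therefore a network with $\gamma\le\bar\gamma$. It has at least $2^{-q}N^{L-1}$ stable equilibria, and by Lemma III.1 they are strict Nash equilibria. ■
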